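# Discovering latent geometry in self-intersecting data: a law of small scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theory for the Latent Metric Space model recovers latent geometry by letting the number of features $p$ grow. We show that for rough random fields $p$ can be held fixed, and can even be too small for the latent space to be embedded in the data. Suppose the latent space is a closed, connected Riemannian manifold of dimension $d$, the features are independent copies of a Gaussian field of Matérn type with smoothness $\nu<1$, and noise is absent or vanishes fast enough. If $p>(d+1)/\nu$, a convex relaxation of graph distance estimates latent geodesic distances up to a scale factor, with mean absolute error tending to zero as the sample size grows. If $p>(d+2)/\nu$, Laplacian eigenmaps converge to eigenfunctions of a weighted Laplacian on the latent manifold. Neither result excludes the range $p<2d/\nu$, where the image of the manifold intersects itself with positive probability. No estimator of the latent distances is consistent if $p<d/\nu$, and for Brownian features on a circle none is consistent for any $p<(d+1)/\nu$. The proofs use stochastic homogenisation and do not give rates.

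## 1 Introduction

Manifold learning is usually justified in two steps. The data are assumed to lie near a smoothly embedded manifold, and the geometry of that manifold is then taken to reflect whatever generated them. Whiteley et al. [2022] gave both steps a statistical basis. In their Latent Metric Space model, each of $p$ features is a random field evaluated at an unobserved location. Averaging over many features removes the randomness of the fields and leaves a manifold related to the latent space. Their simulations suggest that some latent structure survives when $p$ is fixed and the sample size $n$ grows, a regime their theory does not cover.

There are two obstacles in that regime. Firstly, the map from latent space to data remains random. If it is smooth, neighbourhood graphs measure its random pull-back metric, however large $n$ is. Secondly, the map may not be injective, so that distant latent points appear to be neighbours.

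As an example, take features with an exponential covariance kernel on a ten-dimensional manifold. The data lie on a fractal, which can intersect itself for every $p<40$. We shall see that the latent geodesic distances can nevertheless be recovered when $p\ge23$, and that ordinary Laplacian eigenmaps converge when $p\ge25$. When $p\le19$, no method recovers the distances.

The reason is that a rough field has fresh randomness in every small region. Averaging over these regions does the work otherwise done by averaging over features, and we call this a "law of small scales". For latent dimension $d$ and smoothness $\nu\in(0,1)$, under the assumptions of section 2, our findings are as follows.

| Condition | Conclusion |
|---|---|
| $\nu p>d+1$ | latent distances are recovered up to scale (theorem 1) |
| $\nu p>d+2$ | Laplacian eigenmaps converge (theorem 2) |
| $\nu p<2d$ | self-intersections occur with positive probability (proposition 3) |
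| $\nu p<d$ | latent distances cannot be recovered (proposition 3) |

Thus the number of features needed for recovery is determined to within a factor $1+1/d$. For large $d$ it is about half the number needed to avoid self-intersection.

## 2 The Latent Metric Space model with rough fields

### 2.1 Model definition and assumptions

**Latent variables.** $\mathcal Z$ is a compact, connected, smooth Riemannian manifold without boundary, of dimension $d\ge1$, with geodesic distance $\rho$ and volume measure $dz$. The points $Z_1,Z_2,\dots$ are independent with law $\mu$, which has a smooth positive density $m$.

**Random fields.** $X_1,\dots,X_p$ are independent copies of a centred Gaussian field on $\mathcal Z$ with continuous covariance. We write $X=(X_1,\dots,X_p)$ and
$$v(z,z'):=\mathbb E\big[(X_1(z)-X_1(z'))^2\big].$$

**Noise.** $E_1,E_2,\dots$ are random vectors in $\mathbb R^p$, and $\sigma\ge0$ may depend on $n$.

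These three ingredients are independent, and we observe only
$$Y_i:=X(Z_i)+\sigma E_i,\qquad i=1,\dots,n.$$
The dimension $p$ is fixed throughout. For some $\nu\in(0,1)$ we assume:

**A1.** $v(z,z')/\rho(z,z')^{2\nu}\to1$ uniformly as $\rho(z,z')\to0$.

**A2.** Off the diagonal, $v$ is $C^2$ and $\|\nabla_z\nabla_{z'}v(z,z')\|\le C\rho(z,z')^{-2}$.

**A3.** There is $c>0$ such that $\operatorname{Var}(X_1(z)\mid X_1(z_1),\dots,X_1(z_k))\ge c\min_j\rho(z,z_j)^{2\nu}$ for all finite collections of points.

Any other positive limit in A1 can be absorbed by rescaling $\rho$. With this convention, A1–A3 hold for a Matérn kernel of smoothness $\nu$ restricted to any closed connected submanifold of Euclidean space (lemma 4). The exponential kernel is the case $\nu=1/2$.

### 2.2 Relaxed graph distances

The number of edges on a shortest path between vertices $i$ and $j$ of a graph is the maximum of $u_i-u_j$, over vectors $u$ which change by at most one across every edge. A single false edge can alter this drastically. We instead impose the constraint only on average over the edges in each region of data space.

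Fix $q>1$ and tuning parameters $\delta,\eta,h\in(0,1)$. Define
$$\mathbf W_{ij}:=\exp(-|Y_i-Y_j|^2/\delta^2),\qquad N_i:=\{k:|Y_k-Y_i|\le h\},$$
and let $\mathcal G$ be the set of 1-Lipschitz functions from $\mathbb R^p$ to $[0,1]$. Call $u\in\mathbb R^n$ *feasible* if
$$\sum_{i,j}g(Y_i)\mathbf W_{ij}\big(|u_i-u_j|^q-1\big)\le\eta\sum_{i,j}\mathbf W_{ij}\qquad\text{for all }g\in\mathcal G.\tag{1}$$
The *relaxed graph distance* is
$$\widehat{\mathbf D}_{ij}:=\max_{u\text{ feasible}}\Big\{\frac1{|N_i|}\sum_{k\in N_i}u_k-\frac1{|N_j|}\sum_{k\in N_j}u_k\Big\}.$$
The feasible set is closed, convex, symmetric and bounded modulo constants. Hence $\widehat{\mathbf D}$ is a pseudometric, and each entry is the value of a convex programme. Checking (1) for a given $u$ is a linear programme in the values $g(Y_i)$.

**A4.** As $n\to\infty$, the deterministic tuning parameters satisfy $h\to0$, $\log(1/h)=o(\log(1/\eta))$, $\log(1/\eta)=o(\log(1/\delta))$ and $\delta\ge n^{-\beta}$ for some $\beta<\nu/d$. The noise satisfies $\max_{i\le n}\sigma|E_i|=o_{\mathbb P}(\delta)$.

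For example, one may take $\log(1/\delta)$, $\log(1/\eta)$ and $\log(1/h)$ to be $(\log n)^{3/4}$, $(\log n)^{1/2}$ and $(\log n)^{1/4}$, whatever the values of $d$ and $\nu$.

## 3 Recovery of latent distances at fixed dimension

**Theorem 1.** *Assume A1–A4, $q>1$ and $\nu p>d+q$. There is a constant $a\in(0,\infty)$, depending only on $d,\nu,p,q$, such that*
$$\frac1{n^2}\sum_{i,j=1}^n\Big|\delta^{1/\nu}\widehat{\mathbf D}_{ij}-a\,\rho(Z_i,Z_j)\Big|\to0\quad\text{in probability.}$$
*Moreover, there are random sets $I_n\subseteq\{1,\dots,n\}$ with $|I_n|/n\to1$ in probability, such that the maximum of the same errors over $i,j\in I_n$ tends to zero in probability.*

The proof is in appendix B. The sets $I_n$ depend on the latent variables.

### The roles of $p$ and $q$

Whenever $\nu p>d+1$, the theorem applies for all $q$ close enough to one. Apart from this choice, the estimator needs no knowledge of the model. In particular the limit does not involve the density $m$, which affects the two terms on the left of (1) equally.

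### The scale factor

Dividing $\widehat{\mathbf D}$ by the average of its entries removes both $a$ and $\delta^{1/\nu}$. The resulting finite space, with uniform weights, converges in the Gromov–Prokhorov sense to $(\mathcal Z,\rho,\mu)$ rescaled to have mean distance one. A single realisation of the $p$ fields therefore determines $\mathcal Z$ up to isometry and scale, and so determines its topology.

### Noise of fixed size

Theorem 1 does not cover fixed $\sigma>0$, but it implies identifiability there. Suppose the noise vectors are i.i.d. with a known law whose characteristic function has no zeros. An infinite noisy sample then determines the image measure $M:=X_*\mu$, and a noise-free sample is an i.i.d. sample from $M$.

Take two models which satisfy A1–A3 and $\nu p>d+1$, and whose latent spaces are not isometric up to scale. By theorem 1 their infinite noise-free samples have mutually singular laws. The same is then true of $M$, and hence of the infinite noisy samples.

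## 4 Spectral methods and the limits of recovery

### 4.1 Laplacian eigenmaps

Let $\widehat\lambda_1\le\widehat\lambda_2\le\cdots$ be the eigenvalues of the graph Laplacian $\operatorname{diag}(\mathbf W\mathbf 1)-\mathbf W$. Let $\widehat u^{(1)},\widehat u^{(2)},\dots$ be corresponding orthogonal eigenvectors of squared length $n$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of
$$\mathcal L\psi:=-m^{-1}\operatorname{div}(m^2\nabla\psi)$$
on $L_2(\mu)$. For uniform $\mu$, this is a multiple of the Laplace–Beltrami operator of $\mathcal Z$.

**Theorem 2.** *Assume A1–A4 and $\nu p>d+2$. There is $\kappa\in(0,\infty)$, depending only on $d,\nu,p$, such that for each fixed $l$,*
$$\frac{2\widehat\lambda_l}{n\,\delta^{(d+2)/\nu}}\to\kappa^2\lambda_l\qquad\text{and}\qquad\min_\psi\frac1n\sum_{i=1}^n\big|\widehat u^{(l)}_i-\psi(Z_i)\big|^2\to0$$
*in probability. The minimum is over unit eigenfunctions of $\mathcal L$ with eigenvalue $\lambda_l$.*

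The parameters $\eta$ and $h$ play no part here. The limits do not depend on the realisation of $X$, although the shape of the data cloud does.

### 4.2 Self-intersection and impossibility

Call a sequence of random matrices $\mathbf D$ *consistent* if $n^{-2}\sum_{i,j}|\mathbf D_{ij}-\rho(Z_i,Z_j)|\to0$ in probability.

**Proposition 3.** *Assume A1–A3.*

*i) If $\nu p<2d$, then $X$ fails to be injective with positive probability.*

*ii) If $\nu p<d$, no function of $Y_1,\dots,Y_n$ is consistent, even if it may also depend on $X$.*

*iii) Let $\mathcal Z=\mathbb R/\mathbb Z$ with $\mu$ uniform, and let $X_1$ be a Brownian bridge plus an independent $\mathcal N(0,1)$ constant, so that $d=1$ and $\nu=1/2$. If $\nu p<d+1$, no function of $Y_1,\dots,Y_n$ is consistent.*

In example iii), recovery is impossible for $p\le3$ and possible for $p\ge5$. The condition $\nu p>d+1$ therefore cannot be replaced by $\nu p>d$ in general. Theorem 2 and proposition 3 are proved in appendix C.

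**Relation to the literature.** Whiteley et al. [2022] require $p/n\to\infty$, and Sansford et al. [2025] weaken this to an effective dimension much larger than $\log n$. Krishnan et al. [2017] show that smooth Gaussian embeddings converge to a deterministic Riemannian manifold, again as $p\to\infty$. At fixed $p$, Tosi et al. [2014] study the random pull-back metric of a smooth Gaussian decoder, and Syrota et al. [2025] prove identifiability of pull-back metrics. That metric depends on the decoder and is a different target from $\rho$. Anderes and Chatterjee [2009] recover a smooth deformation from the fine structure of a single Gaussian field. They observe the field at known coordinates, whereas here no coordinates are available.

Classical spectral convergence results for graph Laplacians assume a smooth manifold or a Euclidean domain [Belkin and Niyogi, 2006, García Trillos and Slepčev, 2018]. Our passage from sample to continuum follows the variational approach of the latter paper. Divol [2026] controls sampling error on general metric measure spaces. The issue in theorem 2 is instead the limit as the bandwidth vanishes.

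The estimator $\widehat{\mathbf D}$ is an empirical analogue of the intrinsic metric of a Dirichlet form [Biroli and Mosco, 1995]. Calder and Ettehad [2022] also replace a maximum over edges by a sum of powers, to gain robustness to false edges.

Correctors and divergence-free test fields are standard tools of homogenisation [Jikov et al., 1994]. The closest results concern long-range lattice conductances [Flegel et al., 2019] and convolution energies [Braides and Piatnitski, 2021], and $\nu p>d+2$ corresponds to the second moment condition in the former. Those works assume a stationary medium in flat space. Ours lives on a curved space and becomes stationary only in a weak local limit.

Part i) of proposition 3 is a classical second moment argument; see Talagrand [1998] for multiple points of fractional Brownian fields. Part ii) uses the Fourier criterion for occupation densities [Geman and Horowitz, 1980], and part iii) uses the familiar reversibility of Brownian loops.

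## 5 Discussion

### 5.1 Dependence structure and outline of the proofs

Put $\epsilon=\delta^{1/\nu}$. Viewed on $\mathcal Z$, the weights $\mathbf W_{ij}$ form a random medium with microscopic length $\epsilon$. A pair of points at latent distance $t\epsilon$, with $t\ge1$, has expected weight of order $t^{-\nu p}$. Edge lengths therefore have a finite $q$th moment exactly when $\nu p>d+q$. Under this condition long edges contribute little to the left side of (1), however many there are.

Magnified by $1/\epsilon$, the field $X$ resembles an isotropic fractional Brownian field. Ergodicity of its increments makes the effective energy of a function deterministic, and isotropy makes it proportional to $\int|\nabla U|^qm^2\,dz$.

Constraint (1) localises this energy in data space, whereas we need it localised in $\mathcal Z$. The two agree in the limit because, when $\nu p>d$, the self-intersections have $\mu$-measure zero. Rescaled feasible vectors thus approximate precisely the $a$-Lipschitz functions on $\mathcal Z$, and these determine $\rho$.

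### 5.2 Remaining questions

We do not settle the range $d\le\nu p\le d+1$ in general, nor whether the condition of theorem 2 is necessary. The proofs give no rate of convergence, so they say nothing about the sample sizes needed in practice. Manifolds with boundary and non-Gaussian fields are not treated.

## A Supporting results for section 2

Constants $c,C>0$ may change from line to line. In arguments about a fixed outcome they may depend on that outcome. Assumption A3 is strong local nondeterminism, and its verification and use below follow standard lines [Pitt, 1978].

**Lemma 4.** *After rescaling $\rho$, A1–A3 hold for a Matérn kernel of smoothness $\nu\in(0,1)$ on $\mathbb R^D$, restricted to a closed connected submanifold. They also hold for the field in proposition 3 iii).*

*Proof.* At Euclidean distance $r$, the Matérn kernel equals $f_0(r^2)-r^{2\nu}f_1(r^2)$, where $f_0,f_1$ are entire and $f_1(0)>0$. On the submanifold, $r$ is comparable to $\rho$, and $r/\rho\to1$ uniformly as $\rho\to0$. This gives A1 and A2.

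The reproducing kernel Hilbert space is $H^{\nu+D/2}(\mathbb R^D)$, with an equivalent norm. Let $r=\min_j|z-z_j|>0$. A rescaled bump function $\psi$ with $\psi(z)=1$ and all $\psi(z_j)=0$ has norm at most $Cr^{-\nu}$. By Cauchy–Schwarz, for any coefficients $\alpha_j$,
$$1=\Big|\psi(z)-\sum_j\alpha_j\psi(z_j)\Big|^2\le Cr^{-2\nu}\operatorname{Var}\Big(X_1(z)-\sum_j\alpha_jX_1(z_j)\Big).$$
This is A3.

For the bridge, $v(s,s+t)=t(1-t)$ for $0<t<1$, giving A1 and A2. The squared Hilbert norm is $\psi(0)^2+\int_0^1|\psi'|^2$, so the same bump argument gives A3. ∎

**Lemma 5.** *Assume A1 and A3. Then $c\rho^{2\nu}\le v\le C\rho^{2\nu}$, the field $X$ has a version which is Hölder continuous of every order less than $\nu$, and*
$$\mathbb P\Big(\sup_{z'\in B(z,r)}|X(z')-X(z)|>tr^\nu\Big)\le Ce^{-ct^2}\tag{2}$$
*uniformly in $z,r,t$. If also $\nu p>d$, then almost surely:*

*a) for $\mu$-almost every $z$, no other point has the same image under $X$;*

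*b) for every $\gamma>0$, $\sup_yM(B(y,s))\le Cs^{d/\nu-\gamma}$ for all $s\le1$, where $M=X_*\mu$.*

*Proof.* The bounds on $v$ follow from A1, A3 and compactness. Kolmogorov's criterion gives the Hölder continuity. Dudley's entropy bound and Gaussian concentration give (2).

For a), fix $z$, $t>0$ and $\nu'<\nu$ with $\nu'p>d$. Take an $r$-net of $\mathcal Z\setminus B(z,t)$ with at most $Cr^{-d}$ points. If some point of this set has image $X(z)$, then for all small $r$ some net point has image within $r^{\nu'}$ of $X(z)$. The latter event has probability at most $C_tr^{\nu'p-d}\to0$. Now let $t\to0$ and apply Fubini's theorem.

For b), A3 bounds the conditional probability that $X(z_k)\in B(y,s)$, given $X(z_1),\dots,X(z_{k-1})$, by
$$\sum_{j<k}\min\{1,Cs^p\rho(z_k,z_j)^{-\nu p}\}.$$
Its integral in $z_k$ is at most $Cks^{d/\nu}$. Hence $\mathbb E[M(B(y,s))^k]\le C_ks^{(k-1)d/\nu}$. Take $k$ large, and apply Markov's inequality at the $O(s^{-p})$ points of an $s$-net of any bounded region. The Borel–Cantelli lemma along dyadic $s$ gives b), since $X(\mathcal Z)$ is bounded. ∎

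## B Proof and supporting results for theorem 1

Throughout this appendix A1–A4 hold, $\nu p>d+q$, $q'=q/(q-1)$ and $\epsilon=\delta^{1/\nu}$.

### B.1 Definitions and preliminaries

#### B.1.1 The tangent field

Let $\Omega$ be the space of continuous maps $\omega:\mathbb R^d\to\mathbb R^p$ with $\omega(0)=0$, under locally uniform convergence. Let $\mathsf P$, with expectation $\mathsf E$, be the law under which the coordinates are independent centred Gaussian fields with increment variance $|x-y|^{2\nu}$.

This law is invariant under orthogonal maps of $\mathbb R^d$ and under the shifts $\tau_x\omega:=\omega(x+\cdot)-\omega(x)$. Since $\nu<1$, covariances between distant increments tend to zero, so the shifts are mixing. We use the ergodic theorem in the following form [Jikov et al., 1994, Ch. 7]: if $H\in L_1(\mathsf P)$, then almost surely $x\mapsto H(\tau_{Lx}\omega)$ converges to $\mathsf EH$ weakly in $L_1$ on bounded sets as $L\to\infty$.

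A *frame* at $z$ is a linear isometry $\iota:\mathbb R^d\to T_z\mathcal Z$. Define
$$X^{\epsilon,z,\iota}(x):=\epsilon^{-\nu}\big(X(\exp_z(\epsilon\iota x))-X(z)\big).$$
As $\epsilon\to0$, along any sequence of points and frames,
$$X^{\epsilon,z,\iota}\text{ converges in law to }\mathsf P.\tag{3}$$
Indeed, the covariances converge by A1, and Kolmogorov's criterion gives tightness.

Set $K(\omega,x):=e^{-|\omega(x)|^2}$ and $\Pi(d\omega,dx):=K(\omega,x)\,\mathsf P(d\omega)\,dx$. We have $\mathsf EK(\omega,x)=(1+2|x|^{2\nu})^{-p/2}$. Thus $\Pi$ has finite mass, which we denote by $b$, and $|x|\in L_q(\Pi)$.

Let $\mathcal F$ be the vector space of bounded functions on $\Omega$ which are Lipschitz for the supremum norm over some bounded ball. For $F\in\mathcal F$ write $\partial F(\omega,x):=F(\tau_x\omega)-F(\omega)$. By orthogonal invariance there is $\kappa\ge0$ such that
$$\inf_{F\in\mathcal F}\|e\cdot x+\partial F\|_{L_q(\Pi)}=\kappa|e|,\qquad e\in\mathbb R^d.\tag{4}$$
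Lemma 9 shows that $\kappa>0$. The constant in theorem 1 is $a:=b^{1/q}/\kappa$.

#### B.1.2 Energies on the manifold

For functions $U$ and $G\ge0$ on $\mathcal Z$, define
$$K_\epsilon(z,z'):=\exp\big(-\epsilon^{-2\nu}|X(z)-X(z')|^2\big),\qquad\deg_\epsilon(z):=\epsilon^{-d}\int K_\epsilon(z,z')\,\mu(dz'),$$
$$\mathcal D_\epsilon[U](z):=\epsilon^{-d-q}\int K_\epsilon(z,z')|U(z')-U(z)|^q\,\mu(dz'),\qquad\mathcal E_\epsilon(U;G):=\int G\,\mathcal D_\epsilon[U]\,d\mu.$$
The next two propositions are proved in sections B.4 and B.5.

**Proposition 6.** *Let $\psi$ be smooth on $\mathcal Z$ and let $\gamma>0$. There are constants $c,C>0$ and random functions $\psi_\epsilon$ with $\sup|\psi_\epsilon-\psi|\le C\epsilon$ such that, with probability tending to one, for all $g\in\mathcal G$,*
$$\mathcal E_\epsilon(\psi_\epsilon;g\circ X)\le\int g(X)\big(\kappa^q|\nabla\psi|^q+\gamma\big)m^2\,dz+\epsilon^c,$$
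$$\int g(X)\deg_\epsilon d\mu=(b+o(1))\int g(X)m^2\,dz+O(\epsilon^c).$$
*The error terms are uniform in $g$.*

**Proposition 7.** *Fix $k>\max\{4d,1/(q-1)\}$. There are random variables $\Lambda_\epsilon$, bounded in probability as $\epsilon\to0$, with the following property. Fix an outcome and a sequence $\epsilon\to0$ along which $\Lambda_\epsilon$ is bounded. Let $U_\epsilon\in L_q(\mu)$ have $\mathcal E_\epsilon(U_\epsilon;1)$ and $|\int U_\epsilon\,d\mu|$ bounded. Then:*

*a) there are smooth functions $\bar U_\epsilon$, and functions $\Xi_\epsilon$ bounded in $L_k$, such that*
$$|\nabla\bar U_\epsilon|+\epsilon^{-1}|U_\epsilon-\bar U_\epsilon|\le C\big(\Xi_\epsilon\,\mathcal D_\epsilon[U_\epsilon]\big)^{1/q};\tag{5}$$

*b) a subsequence converges in $L_q$ to some $U\in W^{1,q}(\mathcal Z)$, and along it, for every continuous $G\ge0$,*
$$\liminf\mathcal E_\epsilon(U_\epsilon;G)\ge\kappa^q\int G|\nabla U|^qm^2\,dz.$$

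#### B.1.3 From the sample to the continuum

**Lemma 8.** *There are deterministic $\epsilon_\pm=(1+o(1))\epsilon$ such that, with probability tending to one, $\mathcal Z$ has a partition $V_1,\dots,V_n$ with the following properties. Uniformly in $i,j$, $z\in V_i$ and $z'\in V_j$,*
$$\mu(V_i)=\frac{1+o(1)}n,\qquad\rho(z,Z_i)\le\epsilon,\qquad|X(z)-Y_i|+|X(Z_i)-Y_i|=o(\delta),$$
$$(1-o(1))K_{\epsilon_-}(z,z')\le\mathbf W_{ij}\le(1+o(1))K_{\epsilon_+}(z,z').$$

*Proof.* Choose $\nu'<\nu$ and $\alpha$ with $\beta/\nu'<\alpha<1/d$. The Voronoi cells of a maximal $n^{-\alpha}$-separated set have diameter at most $2n^{-\alpha}$ and measure at least $cn^{-\alpha d}$. By Chernoff's bound, with probability tending to one, every cell contains $1+o(1)$ times its expected number of sample points. Divide each cell into sets of equal measure, one for each of its points.

Hölder continuity and A4 give the first display, with the last quantity at most $\zeta\delta$ for some deterministic $\zeta\to0$. The second display follows because $|y|\le2\zeta\le2$ implies
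$$(1-\zeta)|x|^2-4\zeta\le|x+y|^2\le(1+\zeta)|x|^2+8\zeta.\qquad∎$$

Define
$$S(g):=\frac1{n^2\epsilon^d}\sum_{i,j}g(Y_i)\mathbf W_{ij},\qquad Q(u,g):=\frac1{n^2\epsilon^d}\sum_{i,j}g(Y_i)\mathbf W_{ij}|u_i-u_j|^q.$$
Feasibility means that $Q(u,g)\le S(g)+\eta S(1)$ for all $g\in\mathcal G$. By A4, every positive power of $\epsilon$ is $o(\eta)$. Lemma 8 and proposition 6 therefore give, with probability tending to one and uniformly in $g$,
$$S(g)=(b+o(1))\int g(X)m^2\,dz+o(\eta).\tag{6}$$

On the event of lemma 8, if $U$ equals $\epsilon u_i$ on each $V_i$, then
$$\mathcal E_{\epsilon_-}(U;g\circ X)\le(1+o(1))\big(Q(u,g)+\delta Q(u,1)\big).\tag{7}$$
Conversely, if $\epsilon u_i$ is the $\mu$-average of a function $U$ over $V_i$, then Jensen's inequality gives
$$Q(u,g)\le(1+o(1))\,\mathcal E_{\epsilon_+}(U;g\circ X+\delta).\tag{8}$$

We shall also use the following *subsequence principle*. Suppose that events $A_n$ have probabilities not tending to zero. Intersect them with finitely many events of probability tending to one, and with $\{\Lambda_{\epsilon_-}\le C\}$ for large $C$. The resulting events $A_n'$ satisfy $\mathbb P(\limsup A'_n)\ge\limsup\mathbb P(A'_n)>0$. Hence some single outcome satisfies the conclusions of lemma 5 and lies in infinitely many $A'_n$.

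### B.2 Proof of the recovery theorem

Let $r_i:=|N_i|^{-1}\sum_{k\in N_i}\rho(Z_k,Z_i)$. We first prove that
$$\max_{i,j}\Big(\big|\epsilon\widehat{\mathbf D}_{ij}-a\rho(Z_i,Z_j)\big|-a(r_i+r_j)\Big)_+\to0\quad\text{in probability.}\tag{9}$$

**Step 1: the lower bound.** Fix $\gamma\in(0,1)$, and let $\psi$ be smooth with $|\nabla\psi|\le(1-\gamma)a$, so that $\kappa^q|\nabla\psi|^q\le(1-\gamma)b$. Apply proposition 6 with tolerance $\gamma b/2$, and let $\epsilon u_i$ be the average of $\psi_{\epsilon_+}$ over $V_i$. By (8) and (6), with probability tending to one, for all $g\in\mathcal G$,
$$Q(u,g)\le(1-\gamma/2+o(1))\,b\int g(X)m^2\,dz+o(\eta)\le S(g)+\eta S(1).$$
Thus $u$ is feasible. Since $\epsilon u_i=\psi(Z_i)+o(1)$ uniformly,
$$\epsilon\widehat{\mathbf D}_{ij}\ge\psi(Z_i)-\psi(Z_j)-a(r_i+r_j)-o(1)\qquad\text{for all }i,j.$$
By smoothing and compactness, a finite family of such $\psi$ approximates every function $a\rho(z,\cdot)$ to within $C\gamma$ uniformly. As $\gamma$ is arbitrary, this proves one side of (9).

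**Step 2: limits of feasible vectors are Lipschitz.** Suppose the other side fails. The subsequence principle gives $\gamma>0$, an outcome, and a subsequence along which $\Lambda_{\epsilon_-}$ is bounded, (6) and the conclusions of lemma 8 hold, and some pair $i,j$ satisfies
$$\epsilon\widehat{\mathbf D}_{ij}>a\big(\rho(Z_i,Z_j)+r_i+r_j\big)+\gamma.\tag{10}$$
Let $u$ attain $\widehat{\mathbf D}_{ij}$, and let $U_n$ equal $\epsilon u_l$ on each $V_l$. Add a constant to $u$ so that $\int U_n\,d\mu=0$. Feasibility, (6) and (7) give
$$\mathcal E_{\epsilon_-}(U_n;g\circ X)\le(b+o(1))\int g(X)m^2\,dz+C\eta,\qquad g\in\mathcal G.\tag{11}$$
Taking $g=1$ shows that proposition 7 applies. Along a further subsequence $U_n\to U$ in $L_q$, and
$$\int g(X)\big(\kappa^q|\nabla U|^q-b\big)m^2\,dz\le0,\qquad g\in\mathcal G.$$

Hence the image under $X$ of the signed measure $(\kappa^q|\nabla U|^q-b)m^2\,dz$ is nonpositive. If $A$ is a compact subset of the full-measure set in lemma 5 a), then $X^{-1}(X(A))=A$, so the signed measure of $A$ is nonpositive. By inner regularity, $|\nabla U|\le a$ almost everywhere. We may therefore take $U$ to be $a$-Lipschitz.

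**Step 3: control on small sets.** Put $t_n:=\eta^{1/(d+1)}$, and fix $\nu'<\nu$ close to $\nu$. The image of $B(z,t)$ lies in $B(X(z),s)$, where $s=Ct^{\nu'}$. Let $t_0$ be a small constant and take $t_n\le t\le t_0$. Apply (11) with
$$g(y)=\min\{s,(2s-|y-X(z)|)_+\},$$
and divide by $s$. With lemma 5 b), this gives
$$\int_{B(z,t)}\mathcal D_{\epsilon_-}[U_n]\,d\mu\le CM(B(X(z),2s))+C\eta/s\le Ct^{d-1/4}.$$
By (5) and Hölder's inequality,
$$\int_{B(z,t)}|\nabla\bar U_n|\,dz\le Ct^{\,d-(1/4+d/k)/q}\le Ct^{d-1/2}.\tag{12}$$

We now use Morrey's argument. Let $U_n^*(z)$ be the average of $\bar U_n$ over $B(z,t_n)$. By (12) and the Poincaré inequality, the averages of $\bar U_n$ over nested balls of radii $t\ge t_n$ and $2t$ differ by at most $Ct^{1/2}$. Summing over dyadic radii,
$$|U_n^*(z)-U_n^*(z')|\le C(\rho(z,z')+t_n)^{1/2}.$$
Also $\|U_n-U_n^*\|_{L_1}\le C(\epsilon+t_n)\le Ct_n$ by (5). It follows that $U_n^*\to U$ uniformly, and that
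$$\frac1n\sum_{l=1}^n|\epsilon u_l-U_n^*(Z_l)|\le Ct_n^{1/2}.$$

Since $X$ is Hölder of order $\nu/2$ and $\delta=o(h)$, the set $N_i$ contains every $l$ for which $V_l$ meets $B(Z_i,ch^{2/\nu})$. Thus $|N_i|\ge cnh^{2d/\nu}$, and likewise for $N_j$. By A4, $t_n^{1/2}h^{-2d/\nu}\to0$. Consequently
$$\epsilon\widehat{\mathbf D}_{ij}=\frac1{|N_i|}\sum_{l\in N_i}U(Z_l)-\frac1{|N_j|}\sum_{l\in N_j}U(Z_l)+o(1)\le a\big(\rho(Z_i,Z_j)+r_i+r_j\big)+o(1).$$
This contradicts (10) and proves (9).

**Step 4: most $r_i$ are small.** Let $R_h(z):=\sup\{\rho(z,z'):|X(z')-X(z)|\le2h\}$. With probability tending to one, $r_i\le R_h(Z_i)$ for all $i$. By lemma 5 a) and compactness, $R_h(Z_1)\to0$ almost surely, and hence in mean. So $\bar r:=n^{-1}\sum_ir_i\to0$ in probability. Both assertions of the theorem now follow from (9), with $I_n:=\{i:r_i\le\bar r^{1/2}\}$. ∎

### B.3 Estimates for the tangent field

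**Lemma 9.** *We have $\kappa>0$. For each unit vector $e$ there is $\Theta$, with $\|\Theta\|_{L_{q'}(\Pi)}\le1$, such that almost everywhere*
$$\Theta(\tau_x\omega,-x)=-\Theta(\omega,x),\qquad\int K(\omega,x)\Theta(\omega,x)\,dx=0,$$
*and $H(\omega):=\int K(\omega,x)\Theta(\omega,x)\,x\,dx$ is integrable with mean $\kappa e$.*

*Proof.* Choose $\theta\in(0,1)$ with $2\theta^{2\nu}<q-1$. Then
$$\mathsf E\int_{|x|<\theta}K^{-1/(q-1)}\,dx<\infty.\tag{13}$$
For each $x$, $\mathsf E\,\partial F(\omega,x)=0$. Hölder's inequality and (13) therefore give
$$\int_{|x|<\theta}(e\cdot x)^2dx=\mathsf E\int_{|x|<\theta}(e\cdot x+\partial F)(e\cdot x)\,dx\le C\|e\cdot x+\partial F\|_{L_q(\Pi)}.$$
Hence $\kappa>0$.

By (4) and the Hahn–Banach theorem, there is $\Theta$ of norm at most one which annihilates every $\partial F$ and satisfies $\int\Theta\,e\cdot x\,d\Pi=\kappa$. The involution $(\omega,x)\mapsto(\tau_x\omega,-x)$ preserves $\Pi$ and changes the signs of $\partial F$ and $e\cdot x$. We may therefore replace $\Theta$ by its odd part. Then
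$$0=\int\Theta\,\partial F\,d\Pi=-2\,\mathsf E\Big[F\int K\Theta\,dx\Big]\qquad\text{for all }F\in\mathcal F,$$
so the inner integral vanishes almost surely. Finally, (4) gives $e'\cdot\mathsf EH\le\kappa|e'|$ for every $e'$, with equality at $e'=e$. This forces $\mathsf EH=\kappa e$. ∎

Let $B_L$ be the ball of radius $L$ about the origin in $\mathbb R^d$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, radial, nonzero and compactly supported in the open unit ball, and put $\chi_L:=\chi(\cdot/L)$. For $\varphi\in L_q(B_L)$, define its mean energy and mean slope by
$$A_L(\omega,\varphi):=\frac1{|B_L|}\iint_{B_L\times B_L}e^{-|\omega(y)-\omega(x)|^2}|\varphi(y)-\varphi(x)|^q\,dx\,dy,\qquad\Gamma_L(\varphi):=-\frac1{|B_L|}\int\varphi\,\nabla(\chi_L^2)\,dx.$$
Set $J_L(\omega):=\inf\{A_L(\omega,\varphi):|\Gamma_L(\varphi)|=1\}$. This function is invariant under orthogonal maps. It is also continuous, because a small uniform change in $\omega$ multiplies all the weights by factors close to one.

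**Lemma 10.** *$\mathsf P$-almost surely, $\liminf_{L\to\infty}J_L\ge\kappa^q$.*

*Proof.* Only countably many applications of the ergodic theorem are needed below, and we fix $\omega$ for which they all hold. Suppose that, along a sequence $L\to\infty$, there are $\varphi_L$ with $|\Gamma_L(\varphi_L)|=1$ and $A_L(\omega,\varphi_L)\le\kappa_0^q$. We show that $\kappa_0\ge\kappa$.

Let $\bar\varphi_L$ be a mollification of $\varphi_L$ at the radius $\theta$ in (13). By Hölder's inequality and the ergodic theorem,
$$\int_{B_{L-\theta}}\big(|\nabla\bar\varphi_L|+|\varphi_L-\bar\varphi_L|\big)\le C\iint_{x,y\in B_L,\ |x-y|<\theta}|\varphi_L(y)-\varphi_L(x)|\le CL^d.$$
Put $u_L(x):=\varphi_L(Lx)/L$. By the Poincaré inequality and Rellich's theorem, after subtracting constants and taking a subsequence, $u_L\to u$ in $L_1$ on a ball containing the support of $\chi$. Since $\Gamma_1(u_L)=\Gamma_L(\varphi_L)$, we have $|\Gamma_1(u)|=1$.

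Write $u_L^T$ and $u^T$ for the truncations at $\pm T$, and put $\varphi^T_L(x):=Lu_L^T(x/L)$. Truncation does not increase $A_L$. Take $e$ in a countable dense set of unit vectors. With $\Theta$ from lemma 9, let $j(x,y):=(K\Theta)(\tau_x\omega,y-x)$ and
$$\mathcal I_L:=\frac1{|B_L|}\iint j(x,y)\chi_L(x)\chi_L(y)\big(\varphi_L^T(y)-\varphi_L^T(x)\big)\,dx\,dy.$$
Hölder's inequality, and the ergodic theorem applied to $\int K|\Theta|^{q'}dx$, give $\limsup\mathcal I_L\le\kappa_0$.

On the other hand, $j$ is antisymmetric and $\int j(x,y)\,dy=0$, so
$$\mathcal I_L=-\frac2{|B_L|}\int\varphi_L^T(x)\chi_L(x)\int j(x,y)\big(\chi_L(y)-\chi_L(x)\big)\,dy\,dx.$$
Replace $L(\chi_L(y)-\chi_L(x))$ by $\nabla\chi(x/L)\cdot(y-x)$. The difference is at most $C|y-x|\min\{1,|y-x|/L\}$. For any integer $L_0$, the resulting error in $\mathcal I_L$ has limit superior at most
$$CT\int|\Theta|\,|x|\min\{1,|x|/L_0\}\,d\Pi,$$
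and this tends to zero as $L_0\to\infty$. Therefore
$$\mathcal I_L=-\frac1{|B_1|}\int u_L^T(x)\,\nabla(\chi^2)(x)\cdot H(\tau_{Lx}\omega)\,dx+o(1)\longrightarrow\kappa\,e\cdot\Gamma_1(u^T).$$
Here we used that $u_L^T$ is bounded and converges in measure, while $H(\tau_{Lx}\omega)$ converges weakly in $L_1$ and so is uniformly integrable.

Thus $\kappa\,e\cdot\Gamma_1(u^T)\le\kappa_0$. Let $T\to\infty$ and take the supremum over $e$. ∎

### B.4 Proof of proposition 6

**Construction.** Let $e_1$ be the first basis vector. Choose $F_1\in\mathcal F$ such that $\kappa_1:=\|e_1\cdot x+\partial F_1\|_{L_q(\Pi)}$ satisfies $(\kappa_1^q-\kappa^q)\sup|\nabla\psi|^q<\gamma/2$. By convexity we may average over the orthogonal maps $O$ fixing $e_1$, and so assume that $F_1(\omega\circ O)=F_1(\omega)$ for all of them.

For $e\ne0$ define $F(e,\omega):=|e|F_1(\omega\circ O)$, where $O$ is any orthogonal map with $Oe_1=e/|e|$, and set $F(0,\omega):=0$. This function is well defined and continuous, and
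$$\|e\cdot x+\partial F(e,\cdot)\|_{L_q(\Pi)}=\kappa_1|e|.$$
Put
$$\psi_\epsilon(z):=\psi(z)+\epsilon F\big(\iota^{-1}\nabla\psi(z),X^{\epsilon,z,\iota}\big).$$
By the invariance of $F_1$, this does not depend on the frame $\iota$. Clearly $\sup|\psi_\epsilon-\psi|\le C\epsilon$.

**Means.** Fix $x\in\mathbb R^d$, let $z'=\exp_z(\epsilon\iota x)$, and let $\iota'$ be the parallel transport of $\iota$ to $z'$. The points $\exp_{z'}(\epsilon\iota'y)$ and $\exp_z(\epsilon\iota(x+y))$ are $o(\epsilon)$ apart, locally uniformly in $y$. As in (3), the pair $(X^{\epsilon,z,\iota},X^{\epsilon,z',\iota'})$ therefore converges in law to $(\omega,\tau_x\omega)$. For all $z,z'$ we also have
$$\epsilon^{-1}|\psi_\epsilon(z')-\psi_\epsilon(z)|\le C\Big(1+\frac{\rho(z,z')}\epsilon\Big),\qquad\mathbb EK_\epsilon(z,z')\le C\Big(1+\frac{\rho(z,z')}\epsilon\Big)^{-\nu p}.\tag{14}$$
Since $\nu p>d+q$, dominated convergence in $x$ applies along any convergent sequence of points and frames. Hence, uniformly in $z$,
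$$\mathbb E\,\mathcal D_\epsilon[\psi_\epsilon](z)\to\kappa_1^q|\nabla\psi(z)|^qm(z),\qquad\mathbb E\deg_\epsilon(z)\to b\,m(z).$$

**Fluctuations.** Let $\xi$ denote either $\mathcal D_\epsilon[\psi_\epsilon]$ or $\deg_\epsilon$. It remains to prove that, for some $c>0$,
$$\sup_{g\in\mathcal G}\Big|\int g(X)(\xi-\mathbb E\xi)\,d\mu\Big|=O_{\mathbb P}(\epsilon^c).\tag{15}$$
Let $R=\epsilon^{-c_1}$, with $c_1>0$ small. Define $\xi_R(z)$ by restricting the integral defining $\xi(z)$ to $B(z,R\epsilon)$. By (14), $\mathbb E|\xi(z)-\xi_R(z)|\le CR^{d+q-\nu p}$, so it suffices to prove (15) for $\xi_R$.

The variable $\xi_R(z)$ is a function of the field $\epsilon^{-\nu}(X(\cdot)-X(z))$ on $B(z,2R\epsilon)$. Its size and its Lipschitz constant for the supremum norm are both at most $CR^{d+q}$. If $\rho(z,z'')\ge\epsilon^{(1-\nu)/2}$, then integrating A2 along two geodesics bounds every covariance between the fields at $z$ and $z''$ by $CR^2\epsilon^{1-\nu}$.

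For centred jointly Gaussian vectors $N,N'$, the Gaussian interpolation formula states that
$$\operatorname{Cov}(\Phi(N),\Phi'(N'))=\int_0^1\sum_{l,l'}\operatorname{Cov}(N_l,N'_{l'})\,\mathbb E\big[\partial_l\Phi(N)\,\partial_{l'}\Phi'(tN'+\sqrt{1-t^2}N'')\big]\,dt,$$
where $N''$ is an independent copy of $N'$. The right side is bounded by the largest absolute cross-covariance times the two supremum-norm Lipschitz constants. This bound does not involve the dimension, so it extends to continuous fields by approximation with partitions of unity.

Pairs $z,z''$ closer than $\epsilon^{(1-\nu)/2}$ have total measure at most $C\epsilon^{(1-\nu)/2}$. Consequently, for every Borel set $A$,
$$\operatorname{Var}\Big(\int_A\xi_R\,d\mu\Big)\le CR^{2d+2q+2}\epsilon^{(1-\nu)/2}\le C\epsilon^{2c_2},$$
where $c_2>0$ if $c_1$ is small enough.

Partition $\mathcal Z$ into at most $Ct^{-d}$ sets $A$ of diameter at most $t:=\epsilon^{c_2/(2d)}$. Then
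$$\mathbb E\sum_A\Big|\int_A(\xi_R-\mathbb E\xi_R)\,d\mu\Big|\le C\epsilon^{c_2/2}.$$
The oscillation of $g\circ X$ on these sets is $O_{\mathbb P}(t^{\nu/2})$, uniformly in $g$ and $A$, and $\int(\xi_R+\mathbb E\xi_R)\,d\mu=O_{\mathbb P}(1)$. This proves (15). The proposition follows on decreasing $c$. ∎

### B.5 Proof of proposition 7

**Definition of $\Lambda_\epsilon$.** For a small constant $\theta>0$, let
$$\Xi_\epsilon(z):=\sup_{z'\in B(z,\theta\epsilon)}K_\epsilon(z,z')^{-1}.$$
By (2), we can choose $\theta$ so that $\mathbb E\,\Xi_\epsilon(z)^k\le C$ and, after covering $\mathcal Z$ by $C\epsilon^{-d}$ balls, $\mathbb E\sup_z\Xi_\epsilon(z)^k\le C\epsilon^{-d}$.

For each integer $j\ge2$, choose a cutoff $\chi^{(j)}$ as in section B.3 with
$$s_j:=|B_1|^{-1}\int(\chi^{(j)})^2\ge1-1/j.$$
By lemma 10, choose $L_j\ge j\sup|\nabla(\chi^{(j)})^2|$ such that the corresponding $J_{L_j}$ satisfies $\mathsf P(J_{L_j}\le(1-1/j)\kappa^q)<4^{-j}$. Define
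$$\mathcal B_{j,\epsilon}:=\{z:J_{L_j}(X^{\epsilon,z,\iota})\le(1-1/j)\kappa^q\},$$
which does not depend on the choice of frames. By (3) and the continuity of $J_{L_j}$, there is $\epsilon_j>0$ such that $\mathbb E\mu(\mathcal B_{j,\epsilon})\le4^{-j}$ for $\epsilon\le\epsilon_j$. Hence
$$\Lambda_\epsilon:=\|\Xi_\epsilon\|_{L_k}+\epsilon\sup\Xi_\epsilon+\sum_{j:\,\epsilon\le\epsilon_j}2^j\mu(\mathcal B_{j,\epsilon})$$
is bounded in probability. From now on the outcome and the sequence are fixed as in the statement.

**Compactness.** Let $\bar U_\epsilon(z)$ be the average of $U_\epsilon$ against a smooth radial kernel supported in $B(z,\theta\epsilon)$, normalised to have integral one. The left side of (5) is at most
$$C\epsilon^{-d-1}\int_{B(z,\theta\epsilon)}|U_\epsilon(z')-U_\epsilon(z)|\,dz',$$
so (5) follows from Hölder's inequality.

Put $q_0:=q/(1+1/k)$, which exceeds one. By (5), both $\nabla\bar U_\epsilon$ and $\epsilon^{-1}(U_\epsilon-\bar U_\epsilon)$ are bounded in $L_{q_0}$, and
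$$\|U_\epsilon-\bar U_\epsilon\|_{L_q}^q\le C\epsilon^q\sup\Xi_\epsilon\to0.$$
Since $k>d$, the embedding $W^{1,q_0}\subset L_q$ is compact. Along a subsequence, $U_\epsilon\to U$ in $L_q$ and $\nabla\bar U_\epsilon\to\nabla U$ weakly in $L_{q_0}$.

**Lower bound.** Fix $j$ and write $L=L_j$. Define
$$\varphi_z(x):=\epsilon^{-1}U_\epsilon(\exp_z(\epsilon\iota x)),\qquad T_\epsilon(z):=\iota\,\Gamma_L(\varphi_z)\in T_z\mathcal Z.$$
The vector $T_\epsilon(z)$ does not depend on the frame.

A given pair of points lies in $B(z,L\epsilon)$ only for $z$ in a set of volume at most $(1+o(1))|B_L|\epsilon^d$. Use Fubini's theorem, the uniform continuity of $G$ and $m$, and the bound on the total energy. These give
$$\mathcal E_\epsilon(U_\epsilon;G)+o(1)\ge\int Gm^2A_L(X^{\epsilon,z,\iota},\varphi_z)\,dz\ge(1-1/j)\kappa^q\int_{\mathcal Z\setminus\mathcal B_{j,\epsilon}}Gm^2|T_\epsilon|^q\,dz.\tag{16}$$

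Write $T_\epsilon=T'_\epsilon+T''_\epsilon$, corresponding to $U_\epsilon=\bar U_\epsilon+(U_\epsilon-\bar U_\epsilon)$. The choice of $L_j$ gives $\limsup\|T''_\epsilon\|_{L_{q_0}}\le C/j$.

Integration by parts expresses $T'_\epsilon(z)$ as an integral of $\nabla\bar U_\epsilon$ in normal coordinates at $z$, against the weight $\chi_L^2/|B_L|$, which has mass $s_j$. Thus $\limsup\|T'_\epsilon\|_{L_{q_0}}\le C$. Testing against continuous vector fields and using Fubini's theorem shows that $T'_\epsilon\to s_j\nabla U$ weakly. The constants $C$ here do not depend on $j$.

For any continuous vector field $\xi$, Young's inequality gives
$$|T_\epsilon|^q\ge q\langle\xi,T_\epsilon\rangle-(q-1)|\xi|^{q'}.$$
Insert this in (16). Since $\mu(\mathcal B_{j,\epsilon})\le C2^{-j}$ for small $\epsilon$, Hölder's inequality yields
$$\liminf\mathcal E_\epsilon(U_\epsilon;G)\ge(1-1/j)\kappa^q\int Gm^2\big(qs_j\langle\xi,\nabla U\rangle-(q-1)|\xi|^{q'}\big)dz-C_{\xi,G}\big(j^{-1}+2^{-j(1-1/q_0)}\big).$$
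Let $j\to\infty$ and take the supremum over $\xi$. This gives the inequality in b), and the case $G=1$ shows that $U\in W^{1,q}$. ∎

## C Proofs for section 4

### C.1 Proof of theorem 2

Take $q=2$, with $\kappa$ as in (4). For a vector $u$, write $\widetilde Q(u):=\epsilon^{-2}Q(u,1)$. Relative to the norm $n^{-1}\sum_iu_i^2$, this quadratic form has eigenvalues $\widetilde\lambda_l:=2\widehat\lambda_l/(n\epsilon^{d+2})$.

Let $\psi^{(1)},\dots,\psi^{(l)}$ be orthonormal eigenfunctions of $\mathcal L$ for $\lambda_1,\dots,\lambda_l$. They are smooth. Apply proposition 6 to each at scale $\epsilon_+$, and average over the sets $V_i$. The resulting vectors have empirical Gram matrix tending to the identity. By (8) and Ky Fan's variational principle, for each $s\le l$,
$$\sum_{j\le s}\widetilde\lambda_j\le\kappa^2\sum_{j\le s}\lambda_j+o_{\mathbb P}(1).\tag{17}$$

Suppose that either assertion of the theorem fails. The subsequence principle gives an outcome and a subsequence along which the error stays bounded away from zero, $\Lambda_{\epsilon_-}$ is bounded, the conclusions of lemma 8 hold, and (17) holds with an $o(1)$ error.

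Let $U_n^{(j)}$ equal $\widehat u_i^{(j)}$ on $V_i$. By (7) and proposition 7, along a further subsequence these functions converge in $L_2(\mu)$ to orthonormal $U^{(1)},\dots,U^{(l)}$ with
$$\kappa^2\int|\nabla U^{(j)}|^2m^2\,dz\le\liminf\widetilde\lambda_j.$$
Ky Fan's principle for $\mathcal L$ gives
$$\sum_{j\le s}\int|\nabla U^{(j)}|^2m^2\,dz\ge\sum_{j\le s}\lambda_j.$$
Comparing with (17) for every $s\le l$, we find that $\widetilde\lambda_j\to\kappa^2\lambda_j$ and $\int|\nabla U^{(j)}|^2m^2\,dz=\lambda_j$.

By induction, $U^{(j)}$ minimises the Rayleigh quotient among functions orthogonal to its predecessors. It is therefore an eigenfunction with eigenvalue $\lambda_j$, and in particular is continuous. Lemma 8 now gives $n^{-1}\sum_i|\widehat u^{(l)}_i-U^{(l)}(Z_i)|^2\to0$. Both errors tend to zero along the subsequence, a contradiction. ∎

### C.2 Proof of proposition 3

**Part i).** Take closed balls $A,A'\subset\mathcal Z$ whose separation exceeds their diameters. Let $\phi_r$ be the $\mathcal N(0,r\mathbf I_p)$ density, for $0<r\le1$, and set
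$$\alpha_r:=\iint_{A\times A'}\phi_r(X(z)-X(z'))\,dz\,dz'.$$
Then $\mathbb E\alpha_r\ge c$.

Take $z,w\in A$ and $z',w'\in A'$. Apply A3 once to $X_1(z)$ and once to $X_1(z')$, each time conditioning on the other three values. This gives
$$\operatorname{Var}\big(X_1(z)-X_1(z')\mid X_1(w)-X_1(w')\big)\ge c\big(\rho(z,w)+\rho(z',w')\big)^{2\nu}.$$
The determinant of the covariance matrix of these two differences satisfies the same bound, up to a constant. Since $\nu p<2d$,
$$\sup_r\mathbb E\alpha_r^2\le C\int_{(A\times A')^2}\big(\rho(z,w)+\rho(z',w')\big)^{-\nu p}<\infty.\tag{18}$$
If $X$ were almost surely injective, then $\alpha_r\to0$ almost surely as $r\to0$. By (18) the convergence would also hold in mean, contradicting $\mathbb E\alpha_r\ge c$.

**Part ii).** Suppose a consistent estimator exists. Given $X$ and $X(Z_i)$, draw $Z_i'$ from the conditional law of $Z_i$, independently of everything else. Replacing every $Z_i$ by $Z_i'$ changes neither the joint law nor the data. The triangle inequality then gives
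$$n^{-2}\sum_{i,j}|\rho(Z_i,Z_j)-\rho(Z_i',Z_j')|\to0\quad\text{in probability}.$$
Taking expectations, $\rho(Z_1,Z_2)=\rho(Z_1',Z_2')$ almost surely.

Given $X,X(Z_1),X(Z_2)$, these two distances are independent and identically distributed, so they are conditionally constant. Hence $\rho(Z_1,Z_2)=\rho(Z_1',Z_2)$ almost surely. As $Z_2$ is independent of $(Z_1,Z_1')$ and has full support, $Z_1=Z_1'$ almost surely. Thus, given $X$, the point $Z_1$ is a function of $X(Z_1)$. It follows that for any Borel set $A$, the measures $X_*(\mu|_A)$ and $X_*(\mu|_{A^c})$ are almost surely mutually singular.

On the other hand, since $\nu p<d$,
$$\mathbb E\int_{\mathbb R^p}\Big|\int_Ae^{i\xi\cdot X(z)}\mu(dz)\Big|^2d\xi=(2\pi)^{p/2}\iint_{A\times A}v^{-p/2}\,d\mu\,d\mu<\infty.$$
By Plancherel's theorem the two measures have $L_2$ densities, which must be orthogonal. The right side is then additive over $A$ and $A^c$, so $\iint_{A\times A^c}v^{-p/2}\,d\mu\,d\mu=0$. This is false when $0<\mu(A)<1$.

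**Part iii).** Here $\nu p<2=2d$, so (18) holds with $A=[0.1,0.15]$ and $A'=[0.3,0.35]$. Define a finite, nonzero measure on triples $(s,t,X)$ by
$$\mathbb Q(ds,dt,dX):=\mathbf 1_{A\times A'}(s,t)\,(2\pi v(s,t))^{-p/2}\,ds\,dt\;\mathbb P\big(dX\mid X(s)=X(t)\big).$$
For bounded continuous $\Phi$, Gaussian regression gives
$$\int\Phi(X)\,d\mathbb Q=\lim_{r\to0}\mathbb E[\Phi(X)\alpha_r].$$
By (18), this is at most $C\,\mathbb E[\Phi(X)^2]^{1/2}$ in absolute value. So the $X$-marginal of $\mathbb Q$ is absolutely continuous with respect to the law of $X$. Adjoin the latent variables and noise independently. Any estimator which is consistent under $\mathbb P$ is then consistent in $\mathbb Q$-measure.

Let $R$ reflect the interval $[s,t]$ about its midpoint and fix the rest of the circle. This map preserves $\mu$. Conditionally on $X(s)=X(t)$, the process $X-X(s)$ on $[s,t]$ is a Brownian bridge from zero to zero, independent of the rest of the path. Its law is invariant under time reversal. Therefore
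$$\big(s,t,X,(Z_i)_i\big)\mapsto\big(s,t,X\circ R,(RZ_i)_i\big)$$
preserves $\mathbb Q$, and it leaves every $Y_i$ unchanged.

As in part ii), consistency would imply $\rho(Z_1,Z_2)=\rho(RZ_1,RZ_2)$ $\mathbb Q$-almost everywhere. This fails when $Z_1$ lies just below $s$ and $Z_2$ lies just above $s$, which is a set of positive measure. ∎
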